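# The Price of Patience in Online Bipartite Matching: Prophet Inequalities and Fairness Trade-offs

Claude

*Autonomous unpublished manuscript*

## Abstract

Participants in a matching platform decline assignments, and they leave after too many failed attempts. We study online bipartite matching with such limited patience on *both* sides, under independent arrivals from known, time-varying distributions. The platform must serve several objectives at once, such as profit and the Rawlsian fairness of each side.

We give an algorithm whose competitive ratios can be divided freely among the objectives and sum to an explicit constant $\kappa_\Delta>0.4465$, where $\Delta$ is the offline patience. For one objective, $\kappa_\Delta$ is optimal against a benchmark whose arrivals may be correlated. Against the usual adaptive benchmark, the ratio $1/2$ is impossible for every finite $\Delta\ge2$, and the optimal ratio over all patience values lies between $0.4465$ and $0.4554$.

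We also show that the ratios against the usual benchmark cannot sum to more than $\Delta/(2\Delta-1)$. When online patience is bounded, this value is attained in the limit of many objectives or of large fleets of identical offline vertices.

## 1 Introduction

Rideshare and crowdsourcing markets are commonly modelled as online bipartite matching. Drivers wait, riders arrive one at a time, and an operator proposes assignments. Demand changes through the day, proposals are often declined, and neither side tolerates many failed proposals. The three parties also disagree about which assignments are good.

Esmaeili et al. (2023) formulated a model with all of these features. They asked for simultaneous guarantees on the operator's profit and on the Rawlsian fairness of each side. For weights $\alpha+\beta+\gamma\le1$, they obtained the ratios $\frac1{2e}(\alpha,\beta,\gamma)$ under stationary demand. Under time-varying demand they obtained $\frac12(\alpha,\beta,\gamma)$, provided that every proposal succeeds, in which case patience plays no role. They also proved that the three ratios cannot sum to more than $1$.

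Two questions remain for the full model. Does the factor $1/2$ survive when proposals can fail and both sides are impatient? And what is the real limit on the sum of the ratios?

The answer to the first question is no, although it is yes when only riders are impatient. We determine the loss exactly against the expectation-based benchmark behind LP methods. Against the usual benchmark we determine the worst-case ratio to within $0.009$.

For the second question, we show that the limit depends on the drivers' patience $\Delta$. The sum is at most $\Delta/(2\Delta-1)$, and this is approached with many objectives or large fleets when rider patience is bounded. Moreover, on arbitrary graphs, the achievable triples converge to $\{\alpha+\beta+\gamma\le1/2\}$ as $\Delta$ grows.

## 2 Related Work

Trade-offs between profit and fairness for one side were studied by Nanda et al. (2020) and Xu and Xu (2020). Esmaeili et al. (2023) is the direct predecessor of this paper.

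Online matching with patience goes back to Bansal et al. (2012). For time-varying arrivals and *unlimited* offline patience, Borodin, MacRury, and Rakheja (2021) and Brubach et al. (2025) prove the tight ratio $1/2$. We borrow their treatment of the online side through probing sequences.

With patience on both sides, Brubach et al. (2020) obtain $0.30$ for i.i.d. arrivals. Derakhshan, Ghasemi, and MacRury (2026) obtain $0.58$ for the offline problem. They reduce it to contention resolution at one vertex, as we do, and their worst case also has patience three. Their scheme processes vertices in uniformly random order, which is unavailable here. Generic ways of combining contention resolution schemes (Feldman, Svensson, and Zenklusen 2016) tolerate a fixed order but multiply the losses.

Our rule for rationing patience is the magician of Alaei (2014), run with one spare unit. Without the spare unit, its Poisson limit was analysed by Wang, Truong, and Bank (2018) and shown to be the worst case by Jiang, Ma, and Zhang (2022). Lemma 5.2 adapts that result. The new ingredients are a separate account of each driver's last probe and a replacement step that keeps the magician's distribution intact when drivers get matched.

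Fractional matchings with small entries can be rounded online almost losslessly (Cohen and Wajc 2018; Blikstad et al. 2024). Section 5.4 uses the same principle, in a setting with random arrivals and failing probes.

## 3 Online Model & Optimization Objectives

A bipartite graph $(U,V,E)$ has offline vertices $U$ (drivers) and online types $V$ (riders). We write $E_u$ and $E_v$ for the edges at $u$ and $v$. In round $t\in[T]$, type $v$ arrives with known probability $p_{v,t}$, independently across rounds. This is the **KAD** setting. A type without edges represents an empty round.

During its round, the edges of the arriving vertex may be *probed* one at a time, each at most once. A probe of $e$ succeeds independently with probability $p_e$, and a success matches the two endpoints irrevocably. A vertex can no longer be probed once it is matched or has had as many failures as its patience, $\Delta_u$ or $\Delta_v$.

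Let $z_{e,t}$ be the probability that $e$ is matched to the arrival of round $t$. An *objective* is a function
$$F(z)=\min_{g}\sum_{e,t}w^g_{e,t}\,z_{e,t}$$
with finitely many nonnegative rows $w^g$. This covers all the objectives of Esmaeili et al.:

- **Operator's profit:** a single row.
- **Rawlsian group fairness:** one row for each group on the chosen side, giving its average utility.
- **Rawlsian individual fairness:** one row for each offline vertex, or one for each round.

Every objective is monotone, concave and positively homogeneous.

## 4 Main Results

**Performance Criterion.** An *offline policy* sees all arrivals in advance, but not the outcomes of probes. It probes adaptively in any order, under the same patience and commitment rules. This is the usual adaptive benchmark, and $\mathrm{OPT}$ is the largest value of $F$ that it can attain. Averaging the optimum of each realization instead gives a value that is no larger, and that is equal for the one-row objectives used in our hardness results.

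Let $\mathrm{OPT}^{\mathrm{cor}}\ge\mathrm{OPT}$ be the supremum of the same quantity over all joint arrival distributions with marginals $p_{v,t}$. Any relaxation whose validity uses only these marginals has value at least $\mathrm{OPT}^{\mathrm{cor}}$. The online algorithm always faces independent arrivals.

To define our constant, fix $s\in(0,1]$, put $G_{-1}\equiv0$, and solve
$$G_j'(\tau)=\min\{s,G_{j-1}(\tau)\}-\min\{s,G_j(\tau)\},\qquad G_j(0)=1\quad(j\ge0).\tag{1}$$
With $k=\Delta-1$, let
$$s_\Delta=\max\{s: G_k(k)\ge s\},\qquad \kappa_\Delta=\frac{s_\Delta}{1+s_\Delta}.$$
The maximum exists because $G_k(k)$ is continuous in $s$ and is at least $1-sk$. We set $s_\infty=1$, so that $\kappa_1=\kappa_\infty=1/2$.

**Theorem 4.1.** *Let $F_1,\dots,F_m$ be objectives with weights $\alpha_j\ge0$, $\sum_j\alpha_j\le1$. Algorithm 1 attains $F_j\ge\kappa\,\alpha_j\,\mathrm{OPT}^{\mathrm{cor}}_j$ for all $j$ simultaneously, where $\kappa=\min_u\kappa_{\Delta_u}$. Moreover, $\kappa_\Delta\ge1/(2+\Delta^{-1/2})$, and*
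$$\min_\Delta\kappa_\Delta=\kappa_3\in(0.4465,\,0.4470).$$

This constant is optimal for each patience value.

**Theorem 4.2.** *For every finite $\Delta\ge2$, no online algorithm guarantees more than $\kappa_\Delta\,\mathrm{OPT}^{\mathrm{cor}}$ for profit, even with a single offline vertex of patience $\Delta$.*

The usual benchmark leaves little room for improvement. Let $\rho_\Delta$ be the optimal ratio for profit against $\mathrm{OPT}$ when all offline vertices have patience $\Delta$.

**Theorem 4.3.** *For every finite $\Delta\ge2$,*
$$2+\frac1{8\sqrt\Delta}\le\frac1{\rho_\Delta}\le2+\frac1{\sqrt\Delta}.$$
*Also $0.4465<\inf_\Delta\rho_\Delta\le\rho_3<0.4554$. For $\Delta=2$, the optimal ratio is below $0.498$ even if the offline policy must probe in arrival order.*

The next two theorems concern the trade-off between objectives. An instance has *fleet size* $b$ if $U$ splits into classes of at least $b$ identical vertices and the objectives are invariant under permutations within each class.

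**Theorem 4.4.** *Fix a finite $\Delta$ and any $m,b\ge1$. Suppose that ratios $c_1,\dots,c_m$ against $\mathrm{OPT}$ are simultaneously achievable on all instances with offline patience $\Delta$, online patience $1$ and fleet size $b$. Then*
$$\sum_jc_j\le\frac{\Delta}{2\Delta-1}.$$
*This holds in particular for profit and the two group fairness objectives.*

**Theorem 4.5.** *Let all $\Delta_u\le\Delta<\infty$ and all $\Delta_v\le L<\infty$, and take weights as in Theorem 4.1. Suppose that either $\max_j\alpha_j\le\varepsilon$ or the fleet size is at least $L/\varepsilon$. Then an online algorithm attains, for all $j$,*
$$F_j\ge\Big(1-4(7L\Delta\varepsilon)^{1/9}\Big)\frac{\Delta}{2\Delta-1}\,\alpha_j\,\mathrm{OPT}^{\mathrm{cor}}_j .$$

Together, these theorems give the exact trade-off against $\mathrm{OPT}$ in three limits:

| Limit | Held fixed | Optimal trade-off |
|---|---|---|
| Fleet size $b\to\infty$ | $\Delta,L,m$ | $\sum_jc_j\le\Delta/(2\Delta-1)$ |
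| Number of equally weighted objectives $m\to\infty$ | $\Delta,L$ | $mc_j\to\Delta/(2\Delta-1)$ |
| Common finite patience $\Delta\to\infty$ | $m$ | $\sum_jc_j\le1/2$ |

We do not determine $\rho_\Delta$ exactly for finite $\Delta\ge2$, nor the exact trade-off outside these limits.

Finally, a driver may impose a richer restriction, such as two requests per hour and five per shift.

**Theorem 4.6.** *Replace offline patience by the requirement that the rounds in which $u$ is probed form an independent set of a matroid on $[T]$, which may depend on $u$. Then the ratios $\alpha_j/3$ are simultaneously achievable, and $1/3$ is optimal for profit against $\mathrm{OPT}$.*

## 5 Algorithms and Theoretical Guarantees

We solve a benchmark LP, let each arrival make proposals according to the solution, and let each offline vertex decide separately whether to accept. The proofs of the lemmas and of Theorems 4.2–4.6 are in Appendix A.

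### 5.1 The Benchmark LP

A *string* for $v$ is a sequence $\sigma$ of at most $\Delta_v$ distinct edges of $E_v$. Let $a_e(\sigma)$ be the probability that $e$ is probed when we follow $\sigma$ until the first success. Let $P_v$ be the convex hull of the vectors $a(\sigma)$.

The variable $x_{e,t}$ is the probability of probing $e$ for the arrival of round $t$. The variable $f_{e,t}$ is the part of that probability in which the probe is the *final* one that the offline endpoint allows. We maximize $F\big((p_ex_{e,t})_{e,t}\big)$ subject to $0\le f\le x$ and
$$(x_{e,t})_{e\in E_v}\in p_{v,t}P_v\qquad\forall v,t,\tag{2a}$$
$$\sum_t\sum_{e\in E_u}(x_{e,t}-f_{e,t})\le\Delta_u-1\qquad\forall u,\tag{2b}$$
$$\sum_t\sum_{e\in E_u}\big(p_e(x_{e,t}-f_{e,t})+f_{e,t}\big)\le1\qquad\forall u.\tag{2c}$$

**Lemma 5.1.** *The LP value is at least $\mathrm{OPT}^{\mathrm{cor}}$. The LP can be solved, and its solution decomposed into strings, in polynomial time. Each $P_v$ is downward closed.*

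### 5.2 Rationing Patience

Fix $y\in[0,1]^T$. A *gate* is a family of probabilities $o_t(S)$, for $S\subseteq[t-1]$. It defines the following process, which starts with the *record* $S=\emptyset$. In round $t$ the gate opens with probability $o_t(S)$. Independently, a request occurs with probability $y_t$. If both happen, $t$ is added to $S$.

The gate has *level* $s$ if it opens with probability exactly $s$ in every round.

**Lemma 5.2.** *Let $k\ge0$ be an integer and $s\in(0,1]$.*

*(a) If $G_k(k)\ge s$ and $\sum_ty_t\le k$, there is a gate of level $s$ that depends only on $|S|$ and opens only when $|S|\le k$.*

*(b) Consider $n$ independent requests, each of probability $k/n$. Suppose that, for infinitely many $n$, some online rule accepts each request with conditional probability at least $s$, never accepts more than $k+1$, and accepts at most $k$ with probability at least $s$. Then $G_k(k)\ge s$.*

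*Consequently, $G_k(k)\ge s$ if and only if $s\le s_{k+1}$.*

**Lemma 5.3.** *We have $s_\Delta\ge\sqrt\Delta/(1+\sqrt\Delta)$. Also $0.807\le s_3<0.808\le s_\Delta$ for all $\Delta\ne3$.*

### 5.3 Combining Patience and Matching

A gate assumes that its driver stays in the system, but a successful probe removes the driver. We therefore hold the driver back with some probability. Whenever probability mass leaves the gate process, an equal mass of held-back executions enters it, with the records that were lost. A driver who has never been probed can safely adopt any record.

Let $(x,f)=\sum_j\alpha_j(x^j,f^j)$, where $(x^j,f^j)$ is optimal for $F_j$. This point is feasible. For a fixed $u$, define
$$y_t=\sum_{e\in E_u}(x_{e,t}-f_{e,t}),\qquad q_t=\sum_{e\in E_u}p_e(x_{e,t}-f_{e,t}),\qquad\varphi_t=\sum_{e\in E_u}f_{e,t}.$$
Take the gate of Lemma 5.2(a) with $s=s_{\Delta_u}$, or the always-open gate if $\Delta_u=\infty$. Let $\pi_t$ be the law of its record after round $t$, and put $c=s/(1+s)$. For $S\subseteq[t-1]$, set
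$$\ell_t(S)=(1-c)\,\pi_{t-1}(S)\,o_t(S)\,\varphi_t,\qquad \ell_t(S\cup\{t\})=(1-c)\,\pi_{t-1}(S)\,o_t(S)\,q_t .$$
Finally, let $r_t=c\,\big(1-\sum_{i\le t}(q_i+\varphi_i)\big)$.

**Algorithm 1.** Each $u$ starts in *reserve* with probability $c$, and otherwise starts *active* with an empty record. When type $v$ arrives in round $t$:

1. Each active $u$ with record $S$ opens with probability $o_t(S)$.
2. Draw a string $\sigma$ with $\mathbb E[a_e(\sigma)]=x_{e,t}/p_{v,t}$ for all $e\in E_v$.
3. Propose the edges $e=(u,v)$ of $\sigma$ in order. Label each proposal *final* with probability $f_{e,t}/x_{e,t}$, and *ordinary* otherwise. If $u$ is open, probe $e$. If not, simulate the probe with a private coin of bias $p_e$. Stop at the first success, real or simulated.
4. A probed vertex *retires* if its probe succeeded or was final. Otherwise it adds $t$ to its record.
5. Each vertex in reserve becomes active with record $S'$ with probability $\ell_t(S')/r_{t-1}$.

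Only $|S|$ needs to be stored. The algorithm therefore runs in polynomial time, given $s_\Delta$ or any rational lower bound to use in its place.

**Lemma 5.4.** *Algorithm 1 respects all constraints, and it probes $e\in E_u$ in round $t$ with probability exactly $\kappa_{\Delta_u}x_{e,t}$.*

Thus $z_{e,t}\ge\kappa\alpha_jp_ex^j_{e,t}$ for every $j$. Together with Lemmas 5.1 and 5.3, this proves Theorem 4.1.

### 5.4 Many Objectives and Large Fleets

When a solution spreads each arrival over many drivers, an individual driver needs to be open only rarely. The rider can choose among the drivers who are open. This removes the need to ration patience.

**Lemma 5.5.** *Let all $\Delta_u\le\Delta<\infty$ and all $\Delta_v\le L<\infty$. Suppose that $x$ satisfies (2a), that $x_{e,t}\le\varepsilon p_{v,t}$ for $e\in E_v$, and that for every $u$*
$$\sum_t\sum_{e\in E_u}x_{e,t}\le\Delta_u,\qquad\sum_t\sum_{e\in E_u}p_ex_{e,t}\le1.\tag{3}$$
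*Put $\delta=(7L\Delta\varepsilon)^{1/9}$. Then an online algorithm probes each $e$ in round $t$ with probability at least $(1-4\delta)\frac{\Delta}{2\Delta-1}x_{e,t}$.*

## A Proofs

### A.1 Proofs for Section 5.1

**Proof of Lemma 5.1.** Take any offline policy, under any joint arrival distribution with the given marginals. Let $x_{e,t}$ be its probe probabilities. Let $f_{e,t}$ be the probability that this probe occurs as the $\Delta_u$-th probe of its offline endpoint $u$. A probe's outcome is independent of the decision to make it, so $z_{e,t}=p_ex_{e,t}$.

At most $\Delta_u-1$ probes of $u$ are non-final, which gives (2b). No probe of $u$ follows a successful or final one, which gives (2c).

For (2a), condition on $v$ arriving in round $t$, and fix all randomness except the outcomes on this arrival's edges. Let $\sigma$ list the probes of this arrival when all of them fail. The policy then probes each edge of $\sigma$ exactly when the earlier ones fail, so its probe probabilities are $a(\sigma)$. Averaging gives (2a).

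To maximize $\sum_e\lambda_ea_e(\sigma)$, discard the edges with $\lambda_e\le0$. Exchanging adjacent edges shows that the chosen edges should appear in decreasing order of $\lambda_e/p_e$. A dynamic program then finds the best subsequence of length at most $\Delta_v$. The computational claims follow from the equivalence of optimization and separation (Grötschel, Lovász, and Schrijver 1988).

Finally, replacing the probe of $e$ in $\sigma$ by a simulated one gives a mixture of two strings. Its vector is $a(\sigma)$ with coordinate $e$ set to zero. By convexity, $P_v$ is downward closed. ∎

### A.2 Proofs for Section 5.2

The system (1) is Lipschitz and triangular, so it has a unique solution. If $G_{j-1}$ is nonincreasing, then $G_j-G_{j-1}$ has nonnegative derivative wherever it is negative. Hence $G_j\ge G_{j-1}$, and $G_j$ is nonincreasing too. By induction this holds for every $j$.

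Put $H_j=G_0+\dots+G_j$ and $H_{-1}=0$. Then $H_j'=-\min\{s,G_j\}$, so $H_j$ is convex, and
$$H_j(\tau)\ge j+1-s\tau,\quad\text{with equality if }G_j(\tau)\ge s.\tag{4}$$

**Proof of Lemma 5.2.** For $y\in[0,1]$ and a vector $h$ with $h_{-1}=0$, define
$$\Psi_y(h)_j=h_j-y\min\{s,h_j-h_{j-1}\}=\max\{h_j-ys,\ (1-y)h_j+yh_{j-1}\}.$$
The map $\Psi_y$ is coordinatewise monotone. It is the Euler step for $H$, so convexity gives
$$\Psi_y(H(\tau))\le H(\tau+y).\tag{5}$$

For a random count $K$, write $h_j=\mathbb E(j+1-K)^+$. Then $h_j-h_{j-1}=\Pr[K\le j]$. In one round, $h_j$ falls by the probability that $K\le j$ and $K$ increases. Initially $K=0$ and $h=H(0)$.

(a) Let $K=|S|$. Open the gate on the lowest $s$-quantile of $K$, randomizing at the boundary. This gate has level $s$, and round $t$ maps $h$ to $\Psi_{y_t}(h)$.

By (5) and monotonicity, $h\le H(\tau)$ once the request probabilities seen so far total $\tau\le k$. Also $h_k\ge k+1-s\tau=H_k(\tau)$, by (4). Therefore
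$$\Pr[K\le k]=h_k-h_{k-1}\ge G_k(\tau)\ge s.$$
So the gate opens only when $K\le k$.

(b) Put $y=k/n$. Thin the acceptances with independent coins so that each round contributes with probability exactly $sy$, and let $K$ count those retained. A request is independent of the past. Hence $K\le j$ and $K$ increases with probability at most $y\min\{s,\Pr[K\le j]\}$.

At the end, therefore, $h\ge\Psi_y^n(H(0))$. The right side tends to $H(k)$ by convergence of Euler's method. Since $K\le k+1$, we also have $h_k=k+1-sk\le H_k(k)$. Thus
$$s\le\Pr[K\le k]=h_k-h_{k-1}\le G_k(k)+o(1).$$

For the last assertion, the rule from (a) at level $s_{k+1}$ satisfies the hypothesis of (b) for every smaller $s$. ∎

**Proof of Lemma 5.3.** Take $s<1$, and let $t_j$ be the first time at which $G_j=s$. It is finite by (4). Note that $G_j=1$ until time $t_{j-1}$.

*The general bound.* We use a continuous form of Alaei's geometric estimate. Write $M_j=\min\{s,G_j\}$ and $D_j=sG_j-M_{j-1}$, so $D_0\ge0$. For $j\ge1$, we have $D_j=0$ until time $t_{j-1}$, and afterwards
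$$D_j'=(G_{j-1}-sM_j)+(sG_{j-1}-M_{j-2})\ge-D_j+D_{j-1}.$$
By induction, every $D_j$ is nonnegative. At time $t_k$ this gives $G_{k-i}\le s^{i+1}$, so $\Delta-st_k=H_k(t_k)\le s/(1-s)$. For $s=\sqrt\Delta/(1+\sqrt\Delta)$, this rearranges to $t_k\ge\Delta-1=k$, as required.

*The minimum.* By (4), for $k\ge1$,
$$G_k(k)\ge s\iff H_{k-1}(k)\le(k+1)(1-s).\tag{6}$$
The solution of (1) is explicit. The time $t_j$ is the unique root of $H_{j-1}(t)=j+1-s-st$. For $i\le j$ and $d\ge0$,
$$G_i(t_j+d)=e^{-d}\sum_{l=0}^{i}G_{i-l}(t_j)\frac{d^l}{l!}.$$
In particular, $t_0=(1-s)/s$, and $d=t_1-t_0$ solves $d+e^{-d}=1/s$. To four decimals:

| $s$ | $t_0$ | $t_1$ | $G_0(2)$ | $G_1(2)$ | $3(1-s)$ |
|---|---|---|---|---|---|
| 0.807 | 0.2392 | 1.0205 | 0.1387 | 0.4389 | 0.579 |
| 0.808 | 0.2376 | 1.0162 | 0.1387 | 0.4385 | 0.576 |

By (6), $0.807\le s_3<0.808$.

Now fix $s=0.808$. Since $t_1>1$, we have $s_2\ge s$. Continuing the computation gives $t_2\approx1.9967$ and
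$$(G_0,G_1,G_2)(3)\approx(0.0510,\ 0.2123,\ 0.4836).$$
These sum to less than $4(1-s)=0.768$. So $G_3(3)\ge s>G_2(2)$, and $G_j(3)=1$ for $j\ge4$. Comparing with the table, $G_{j+1}(3)\ge G_j(2)$ for every $j\ge0$.

The shifted functions $\tau\mapsto G_{j+1}(\tau+1)$ satisfy the differential equations in (1), with a nonnegative function in place of $G_{-1}$. The right side of (1) is nondecreasing in $G_{j-1}$. Scalar comparison and induction on $j$ give $G_{j+1}(\tau+1)\ge G_j(\tau)$ for all $\tau\ge2$. Hence $G_k(k)\ge G_3(3)\ge s$ for every $k\ge3$. ∎

### A.3 Proofs for Section 5.3

**Proof of Lemma 5.4.** Real and simulated probes have the same law. So the proposals of round $t$, with their labels and outcomes, are independent of the offline states and of step 1. Edge $e$ is proposed with probability $x_{e,t}$. Vertex $u$ receives at most one proposal. That proposal is ordinary with probability $y_t$, ordinary and successful with probability $q_t$, and final with probability $\varphi_t$.

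By (2b), the gate exists. Since $(1-c)s=c$,
$$\sum_{S'}\ell_t(S')=c(q_t+\varphi_t)=r_{t-1}-r_t .$$
By (2c), $r_t\ge0$, so step 5 is well defined.

We claim that after round $t$,
$$\Pr[u\text{ in reserve}]=r_t,\qquad\Pr[u\text{ active with record }S]=(1-c)\pi_t(S).$$
Both hold at $t=0$, and the first follows inductively from the previous display. For the second, fix $S\subseteq[t-1]$, and write $\mu=(1-c)\pi_{t-1}(S)$ and $o=o_t(S)$. After round $t$, the active masses at $S$ and at $S\cup\{t\}$ are
$$\mu\big(1-o(y_t+\varphi_t)\big)+\ell_t(S)=\mu(1-oy_t),$$
$$\mu o(y_t-q_t)+\ell_t(S\cup\{t\})=\mu oy_t .$$
These are exactly the transitions of the gate, which proves the claim.

It follows that $u$ is open with probability $(1-c)s=c$, so $e$ is probed with probability $cx_{e,t}$. An active vertex is unmatched, and its record contains every round in which it was probed. It opens only when $|S|\le\Delta_u-1$, so its patience is respected. The arrival is probed at most $\Delta_v$ times and never after a success. ∎

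### A.4 Proofs for Section 5.4

**Proof of Lemma 5.5.** We may assume $\delta<1/4$. Put $c=(1-3\delta)\frac{\Delta}{2\Delta-1}$ and $\beta=\varepsilon/\delta^2\le\delta$.

*One offline vertex.* A vertex is in reserve, open, or retired. Initially it is open with probability $\delta$ and in reserve otherwise. We will arrange that, given the entire past, an open $u$ receives a real or fictitious probe of $e$ in round $t$ with probability exactly $cx_{e,t}/\delta$. It retires after one success or $\Delta_u$ failures, counting both kinds of probe. After each round, a reserve vertex opens by an independent coin, whose bias restores the probability of being open to $\delta$.

Enough reserve mass is always available. By induction on the rounds and (3), the probability of having retired is at most
$$\sum_{t}\sum_{e\in E_u}cx_{e,t}\Big(p_e+\frac{1-p_e}{\Delta_u}\Big)\le c\Big(2-\frac1{\Delta_u}\Big)\le1-3\delta.$$

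*One round.* Let $v$ arrive in round $t$, and index its edges by $u$. Write $\xi_u=x_{(u,v),t}/p_{v,t}$, and take a random string with mean vector $\xi$. Let $\xi^i_u$ be the probability that this string probes $u$ in position $i$. Define
$$b^i_u=\xi^i_u+p_u\sum_{l<i}\xi^l_u .$$
Then $b^i_u\le\varepsilon$. Also $\sum_ub^i_u\le1$, because a probe in position $i$ excludes an earlier success.

Let $W_u=\mathbf 1[u\text{ open}]/\delta$. Call the round *good* if $\sum_ub^i_uW_u\le1+\delta$ for all $i\le\Delta_v$. In a bad round, make no real probes. Instead, give each open $u$ a fictitious probe independently with probability $c\xi_u/\delta$.

In a good round, put
$$\zeta^i_u=(1-2\delta)\xi^i_uW_u,\qquad R_i=1-\sum_{l<i}\sum_up_u\zeta^l_u .$$
Goodness gives $R_i\ge\delta+\sum_u\zeta^i_u$. For $i=1,\dots,\Delta_v$, draw $u$ with probability $\zeta^i_u/R_i$, and otherwise draw nothing. A draw succeeds with probability $p_u$, and a success ends the round. Inductively, step $i$ is reached with probability $R_i$, so $u$ is drawn at step $i$ with probability $\zeta^i_u$.

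Given any history within the round, a specified vertex is drawn later with probability at most $\sum_i\zeta^i_u/\delta\le\beta$. The expected number of repeat draws of $u$ is therefore at most $\beta\sum_i\zeta^i_u$. So an open $u$ is drawn at least once with probability at least
$$(1-\beta)(1-2\delta)\xi_u/\delta\ge c\xi_u/\delta.$$
Use an independent coin to make its first draw a real probe, so that the probe has probability exactly $c\xi_u/\delta$. All other draws are simulated and change no offline state. Both kinds of round thus give the promised transition probabilities.

*Most rounds are good.* Fix $u\ne u'$, and let $Y_{u,t}=\sum_{e\in E_u}x_{e,t}/\delta$. In each round, each vertex has one of three outcomes: no probe, failure, or success. Given the past, both vertices are probed with probability at most $\beta(Y_{u,t}+Y_{u',t})$. Under the product of their two marginal laws, this probability is at most $\beta Y_{u,t}$.

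Suppose that two laws for the pair have the same marginals and give "both probed" the masses $\theta_1$ and $\theta_2$. Their difference has zero row and column sums, so their total variation distance is at most $2(\theta_1+\theta_2)$.

By (3), $\sum_tY_{u,t}\le\Delta/\delta$. Coupling round by round, the pair therefore agrees with two independent chains except with probability $6\beta\Delta/\delta$. It follows that $\mathrm{Cov}(W_u,W_{u'})\le6\Delta\varepsilon/\delta^5$, and so
$$\mathrm{Var}\Big(\sum_ub^i_uW_u\Big)\le\frac\varepsilon\delta+\frac{6\Delta\varepsilon}{\delta^5}\le\frac{7\Delta\varepsilon}{\delta^5}.$$

This sum has mean at most $1$. By Chebyshev's inequality and a union bound, for each arriving type the round is bad with probability at most $7L\Delta\varepsilon/\delta^7=\delta^2$. Thus $u$ is open in a good round with probability at least $\delta-\delta^2$. A real probe of $e$ has probability at least $(1-\delta)cx_{e,t}$, which proves the lemma. ∎

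**Proof of Theorem 4.5.** Constraints (2b) and (2c) imply (3).

If $\max_j\alpha_j\le\varepsilon$, take the coordinatewise maximum $x=\max_j\alpha_jx^j$. It lies below the feasible point $\sum_j\alpha_jx^j$, so it satisfies (2a) and (3). Its entries are at most $\varepsilon p_{v,t}$.

If the fleet size is at least $L/\varepsilon$, first average each $x^j$ over permutations within classes. By concavity it remains optimal. Then take $x=\sum_j\alpha_jx^j$. A string has at most $L$ edges, so again $x_{e,t}\le\varepsilon p_{v,t}$.

In both cases $x\ge\alpha_jx^j$ for every $j$, and Lemma 5.5 applies. ∎

### A.5 Proofs of Theorems 4.2, 4.3, 4.4 and 4.6

The hard instances use three kinds of rider, all with patience $1$:

- A *sure rider* has $p_e=1$.
- A *long shot of value $a$* has $p_e=\eta$ and utility $a/\eta$.
- A *jackpot* arrives in the last round with probability $\eta$, and has $p_e=1$ and utility $1/\eta$.

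Unless stated otherwise, sure riders and long shots arrive with certainty. We evaluate each instance as $\eta\to0$. This is legitimate because there are finitely many deterministic policies, and the value of each is a polynomial in $\eta$.

In the limit, probing a long shot earns $a$ and uses one unit of patience. The jackpot is worth $1$ to an online policy whose driver is still available. It adds $1$ to the offline value, since the offline policy knows whether it will come.

**Proof of Theorem 4.2.** A single driver meets a sure rider, then $n$ long shots that each arrive with probability $k/n$, and then a jackpot. We choose all the utilities below.

Let $A_t$ be the probability that a policy probes in round $t$, given an arrival in that round, at $\eta=0$. Fix $c\in(\kappa_\Delta,1)$, and suppose that all $A_t\ge c$. The sure rider is declined with probability at most $1-c$. Conditional on declining it, each later arrival is probed with probability at least $s=c/(1-c)>s_\Delta$. This is impossible if $s>1$. Otherwise, the last round shows that at most $k$ long shots are probed with probability at least $s$. Lemma 5.2(b) rules this out for all large $n$.

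Fix such an $n$. By the minimax theorem, there are weights $\lambda_t\ge0$ summing to $1$ such that $\sum_t\lambda_tA_t<c$ for every policy. Give round $t$ the utility $\lambda_t$ divided by the product of its arrival and success probabilities. The limiting online value is then below $c$.

Now correlate the long shots so that a uniformly random set of exactly $k$ of them arrives. The offline policy takes the jackpot if it comes. Otherwise it probes the $k$ long shots and then the sure rider. Its value tends to $\sum_t\lambda_t=1$. ∎

**Proof of Theorem 4.3.** The lower bounds on $\rho_\Delta$ follow from Theorem 4.1. Each instance below has a single driver.

*General $\Delta$.* The arrivals are, in order:

1. a sure rider of utility $W$;
2. $k$ long shots of value $1/2$;
3. $k$ long shots of value $1$, each arriving with probability $1/2$;
4. a jackpot.

Let $N\sim\mathrm{Bin}(k,1/2)$. Choose $W$ to be the online value after declining the sure rider:
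$$W=1+\max_{0\le r\le k}\Big(\frac{k-r}2+\mathbb E\min\{N,r\}\Big)=1+\frac{3k}4-g,\qquad g=\frac12\min_r\mathbb E|N-r|.$$
The online optimum is $W\le\Delta$.

When there is no jackpot, the offline policy probes the best $k$ long shots and then the sure rider. Its total is $1+3k/4+W=2W+g$. Since $k/2$ is a median of $N$, Khinchin's inequality with constant $1/\sqrt2$ (Szarek 1976) gives $g\ge\frac14\sqrt{k/2}\ge\sqrt\Delta/8$. Hence $1/\rho_\Delta\ge2+1/(8\sqrt\Delta)$.

*Patience three.* Put $d=\frac12-\frac{\ln2}{2e}$ and $W=\frac32+d$. The arrivals are, in order:

1. a sure rider of utility $W$;
2. two long shots of value $d$;
3. a Poisson$(1)$ number of long shots of value $1/2$;
4. a Poisson$(\ln2)$ number of long shots of value $1$;
5. a jackpot.

Each Poisson batch is the limit of many rounds with small arrival probabilities.

Just before stage 4, the online values with one, two and three probes left are $(1,\frac32,2-\frac{\ln2}2)$. Just before stage 3 they are $(1,\frac32,W)$. Stage 2 leaves them unchanged. So the online optimum is $W<1.8726$.

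Let $\psi(\lambda)=\mathbb E\min\{\mathrm{Poisson}(\lambda),2\}=2-(2+\lambda)e^{-\lambda}$. When there is no jackpot, the offline policy probes the best two long shots and then the sure rider. Its total is
$$1+W+2d+(\tfrac12-d)\,\psi(1+\ln2)+\tfrac12\psi(\ln2)>4.1125 .$$
The ratio is below $0.4554$.

*Probing in arrival order.* Take $\Delta=2$ and the following six rounds. The last column gives the online values with one and two probes left, just before the round.

| Round | Rider | Arrival probability | Online values |
|---|---|---|---|
| 1 | long shot of value 0.05 | 1 | (1.05, 1.1) |
| 2 | sure, utility 1.1 | 0.5 | (1.05, 1.1) |
| 3 | long shot of value 0.1 | 1 | (1, 1.1) |
| 4 | long shot of value 1 | 0.1 | (1, 1.1) |
| 5 | sure, utility 1 | 1 | (1, 1) |
| 6 | jackpot | $\eta$ | (1, 1) |

When there is no jackpot, the offline policy uses rounds 4 and 5 if rider 4 comes. Failing that, it uses rounds 1 and 2 if rider 2 comes, and rounds 3 and 5 otherwise. It earns $1+0.1\cdot2+0.9\cdot1.125=2.2125$, and $1.1/2.2125<0.498$. ∎

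**Proof of Theorem 4.4.** Take $b$ identical drivers, each adjacent to every rider, and $m$ one-row objectives. Each objective has $b$ sure riders of utility $1$ and $b(\Delta-1)$ long shots of value $1/\Delta$. These riders are worthless to the other objectives. All sure riders arrive before all long shots.

An offline policy for objective $j$ gives each driver $\Delta-1$ long shots and then a sure rider. So $\mathrm{OPT}_j\ge b(2\Delta-1)/\Delta$ in the limit.

Online, a driver either takes a sure rider or is probed by at most $\Delta$ long shots. Either way, it contributes at most $1$ in expectation to $\sum_jF_j$. Hence $\sum_jc_j\cdot b(2\Delta-1)/\Delta\le b$.

With a single group on each side, profit and the two group fairness objectives are three arbitrary one-row objectives, so the bound applies to them. ∎

**Proof of Theorem 4.6.** Set $f=0$ in the LP. Replace (2b) by the requirement that $(y_t)_t$ lie in the matroid polytope of $u$. The LP remains a valid upper bound, by the proof of Lemma 5.1.

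Lee and Singla (2018) prove the following. Suppose that requests occur independently in a fixed known order, with probabilities $y$ in a matroid polytope. Then an online rule accepts an independent set that contains each $t$ with probability at least $y_t/2$.

Thin this rule so that equality holds. Let $o_t(S)$ be the probability that it accepts $t$, given a request at $t$ and the previously accepted set $S$. If $y_t=0$, put $o_t\equiv1/2$. By induction, this gate's record has the same law as the accepted set, so the gate has level $1/2$. In rounds with $y_t>0$, it opens only when $S\cup\{t\}$ is independent. The proof of Lemma 5.4 now applies with $s=1/2$ and $c=1/3$.

For optimality, a single driver meets a sure rider of utility $1$, a long shot of value $1$, and a jackpot. The matroid allows at most one probe in the last two rounds. The online value is $1$ and the offline value is $3$. ∎
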